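# Learning Which Experts to Trust with Sublinearly Many Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competency model of Helmbold, Kwek and Pitt, an unknown decision list of length $s$ over $n$ boolean variables tells which of $k$ experts to follow on each instance, and following it leads to $\eta$ errors. Their learner makes $O(ns\log n(\log k\log\eta+\eta))$ mistakes. We give a polynomial-time learner that makes $O(n\eta+ns\log n+s\log k)$ mistakes. The size of the pool now enters only through the term $s\log k$, which no learner can avoid.

Our main result removes the linear dependence on $n$ for lists of any polylogarithmic length. For such lists we make $O(n^{1-\epsilon}(\eta+1)+s\log k)$ mistakes in polynomial time, where $\epsilon=1/(\log\log n)^{O(1)}$. If the running time may grow as $n^{(\log\log n)^{O(1)}}$, then $n^{1-\epsilon}$ can be replaced by $n^{o(1)}$. To our knowledge, both bounds are new even for ordinary decision lists without noise.

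## 1 Introduction

### 1.1 The Deficiency of the Known Bounds for Decision Lists

The weighted majority algorithm [LW94] competes with the best single expert in a pool. Helmbold, Kwek and Pitt [HKP97] ask for more. Each expert may be reliable on only a part of the instance space, and the learner must compete with the best division of the space among the experts. Their most general positive result for boolean instances concerns divisions made by a decision list.

**Theorem 1.** [HKP97, Theorem 11] *Let $k$ experts have incompetence $\eta$ with respect to decision lists over $n$ variables, and let the optimum list have length $s$. There is a learner that makes $O(ns\log n(\log k\log\eta+\eta))$ mistakes and takes $O(n+k)$ time per trial.* $\square$

Running weighted majority over all lists of length $s$ gives only $O(\eta+s\log(nk))$ mistakes, but takes time exponential in $s$. Theorem 1 pays for its efficiency in two ways. The terms $\eta$ and $\log k$ are both multiplied by $ns\log n$, and the bound is at least linear in $n$ however short the list is.

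The second difficulty is present even with two constant experts and $\eta=0$. This is the problem of learning decision lists with many irrelevant attributes [Blu98]. The standard efficient algorithm makes $O(ns)$ mistakes. Nevo and El-Yaniv [NE02] obtain $O(s^D\log n)$ mistakes for lists with $D$ alternations. Klivans and Servedio [KS06] obtain $2^{\tilde O(s^{1/3})}\log n$ mistakes in time $n^{\tilde O(s^{1/3})}$, and Servedio, Tan and Thaler [STT12] improve the mistake bound when still more time is allowed.

The last two algorithms represent the list as a polynomial threshold function and run WINNOW [Lit88] on its monomials. For polynomial time the degree must be constant, and the weights may then have to be $2^{\Omega(s)}$ [Bei94]. To illustrate, take $s=\log^2 n$. None of these bounds gives $o(n)$ mistakes in polynomial time, and we know of no published one that does.

For the noisy case, Emamjomeh-Zadeh *et al.* [EWLK21] efficiently compete with the best ranking of $R$ sleeping experts, with loss $R\eta+O(R^2)$. Their result applies here with one sleeping expert for each pair of a literal and an expert, so that $R=O(nk)$.

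### 1.2 The Competency Model

We are given experts $E_1,\dots,E_k$, which are boolean functions on an instance space $\mathcal X\subseteq\{0,1\}^n$, where $n,k\ge2$. The target $f$ is an arbitrary boolean function on $\mathcal X$. In each trial the learner sees an instance $x$ and the experts' predictions, makes its own prediction, and is then told $f(x)$. All our learners are deterministic, and all logarithms are to base 2.

We count the constant *true* as a literal, so there are $\nu=2n+1$ literals. An instance is identified with the set of the $n+1$ literals it satisfies. A *covering* of length $s$ is a list
$$C=\langle(\alpha_1,E_{i_1}),\dots,(\alpha_s,E_{i_s})\rangle$$
in which the literals $\alpha_p$ are distinct and $\alpha_s=\textit{true}$. The *owner* of $x$ is the first $\alpha_p$ that belongs to $x$. We call $x$ an *exception* if the expert attached to its owner is wrong on $x$. The *incompetence* $\eta$ of the pool under $C$ is the number of exceptions. Our bounds hold for every covering, and so in particular for an optimum one. The learner is never told $\eta$.

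As in [HKP97], the learner keeps its counterexamples in a table and answers from the table whenever it can. Hence at most $\eta$ of its mistakes are made on exceptions.

Our basic tool is Blum's vote among *specialists* [Blu97]; see also [FSSW97]. A specialist is a predictor that may sleep through any trial. The specialists have positive initial weights summing to at most 1, and the *vote* predicts with the weighted majority of those that are awake. When the vote is wrong, it may *record* the mistake. It then multiplies the weight of each awake specialist by $3/2$ if that specialist was right and by $1/2$ otherwise. All other trials leave the vote unchanged.

**Lemma 2.** [Blu97] *Suppose a specialist of initial weight $w$ is awake in $u$ recorded mistakes and is wrong in $v$ of them. Then $u\le2\log(1/w)+3v$.*

**Proof:** In a recorded mistake at least half of the awake weight is wrong, so the total weight never increases. Thus $w(3/2)^u3^{-v}\le1$. Now take logarithms. $\square$

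### 1.3 Organization of This Paper

In Section 2, we treat coverings of any length. We obtain
$$O(n\eta+ns\log n+s\log k)$$
mistakes in polynomial time, although the time per trial is larger than in Theorem 1. The algorithm moves literals through a sequence of levels. This device is credited to Littlestone in [HKP97] and is also used in [EWLK21]. We add to it an exhaustive search over short prefixes at each level.

In Section 3, we prove the combinatorial result behind our main theorem. A short advice string enables an on-line procedure, which never sees a label, to pick out many instances with the same owner. Guessing examples or attributes in order to narrow down the relevant ones has been used for disjunctions [ABS10, DKR25], and our weight updates follow WINNOW. The new step is a way of naming each guess so that its length is proportional to the progress it makes.

In Section 4, we prove the main result, Theorem 15. For every constant $c$, coverings of length at most $\log^c n$ can be learned in polynomial time with
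$$O(n^{1-\epsilon}(\eta+1)+s\log k)$$
mistakes, where $\epsilon=(\log\log n)^{-4c-3}$. The saving $n^\epsilon$ eventually exceeds $2^{(\log n)^{1-\delta}}$ for every fixed $\delta>0$, but it falls short of a fixed power of $n$. This gap and two other questions are stated in Section 5.

## 2 Learning Decision List Competency Structures of Any Length

Fix an integer $h$ with $1\le h\le\nu$, and let $\tau=\lceil12\log(2\nu k)\rceil$. Every literal has a level, initially 0. The idea is that about $h/2$ literals of the covering should come to rest at each level, rather than one.

Each level has a separate vote. Its specialists are the sequences $\pi$ of between 1 and $h$ literals, and $\pi$ has initial weight $(2\nu)^{-|\pi|}$. For each of its literals, $\pi$ maintains an *inner vote* among the $k$ experts, who are always awake and have initial weights $1/k$. The specialist $\pi$ is awake on $x$ if one of its literals belongs to $x$. It then predicts with the inner vote of the first such literal.

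Given $x$, the learner finds a literal $b\in x$ of smallest level, say $j$, and predicts with the vote of level $j$. If this is wrong, we have a *level $j$ mistake*, and the learner applies two rules.

**Update:** The vote of level $j$ records the mistake. So does each inner vote at level $j$ that was used in this trial and was wrong.

**Charge:** The mistake is charged to $b$. After $\tau$ charges at level $j$, the literal $b$ moves to level $j+1$.

Fix a covering and a finite sequence of trials. Let $S_j$ be the sublist of $\alpha_1,\dots,\alpha_s$ consisting of the literals whose final level is at least $j$, and let $r_j=|S_j|$. Since *true* belongs to every instance, only levels with $r_j\ge1$ have mistakes, and we consider only those levels. Let $\pi_j$ consist of the first $h_j=\min\{h,r_j\}$ literals of $S_j$. Let $\eta_j$ be the number of level $j$ mistakes made on exceptions, so that $\sum_j\eta_j\le\eta$.

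**Lemma 3.** *The specialist $\pi_j$ is awake in at most $h_j\tau/2+9\eta_j$ level $j$ mistakes.*

**Proof:** In a level $j$ mistake every literal of $x$ has level at least $j$. Hence every literal of the covering that belongs to $x$ is in $S_j$. If $\pi_j$ is awake, its first literal in $x$ is therefore the owner of $x$.

Apply Lemma 2 to each inner vote of $\pi_j$, using the expert that the covering attaches to its literal. Summing, we see that $\pi_j$ is wrong in at most $2h_j\log k+3\eta_j$ level $j$ mistakes. By Lemma 2 again, the number of such mistakes in which it is awake is at most
$$2h_j\log(2\nu)+6h_j\log k+9\eta_j\le h_j\tau/2+9\eta_j.\qquad\square$$

**Lemma 4.** $\tau\sum_jh_j\le2s\tau+18\eta$.

**Proof:** Each literal of $\pi_j$ that leaves level $j$ has been charged for $\tau$ mistakes in which $\pi_j$ was awake. No mistake is charged twice. By Lemma 3, at most $h_j/2+9\eta_j/\tau$ literals of $\pi_j$ leave level $j$. Thus
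$$r_j-r_{j+1}\ge h_j/2-9\eta_j/\tau .$$
The left-hand sides sum to $s$. $\square$

We now count the mistakes. If $r_j>h$, there are at most $\nu\tau=(\nu/h)h_j\tau$ level $j$ mistakes, since each literal is charged at most $\tau$ times at that level. If $r_j\le h$, then $\pi_j=S_j$ is awake in every level $j$ mistake, and Lemma 3 bounds their number. By Lemma 4, the total is at most
$$(\nu/h)(2s\tau+18\eta)+9\eta .$$
When $s\le h$, only the second case occurs, and the total is at most $s\tau+18\eta$. A trial takes $O(h\nu^hk)$ time.

Finally, choose $h=\min\{\nu,\lceil\log(\nu k)/\log\nu\rceil\}$, so that $\nu^h\le\nu^2k$. Either $h=\nu\ge s$, or $\tau/h=O(\log n)$. This proves our first theorem.

**Theorem 5.** *Suppose a pool of $k$ experts has incompetence $\eta$ under a covering of length $s$, with $s$ and $\eta$ unknown to the learner.*

- *a) For each $1\le h\le2n+1$, there is a learner that takes $O(h(2n+1)^hk)$ time per trial and makes $O\big(\frac nh(\eta+s\log(nk))\big)$ mistakes. If $s\le h$, it makes $O(\eta+s\log(nk))$ mistakes.*
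- *b) There is a learner that takes $O(n^3k^2)$ time per trial and makes $O(n\eta+ns\log n+s\log k)$ mistakes.* $\square$

The term $s\log k$ is necessary whenever $s\le n$ and $\log k\le2^{n-s}$. Take the list of the first $s-1$ variables followed by *true*, and choose $\lfloor\log k\rfloor$ instances for each owner. Let the pool realize every labeling of each of these $s$ sets. An adversary can then force $s\lfloor\log k\rfloor$ mistakes with $\eta=0$.

## 3 Isolating a Competency Region

This section involves neither labels nor experts. An instance is now a subset of a set of $N\ge4$ *attributes*. An unknown list of attributes is fixed, every instance contains at least one of them, and the first one it contains is its owner. The owners of a sequence are the owners of its instances.

A *selector* is a deterministic algorithm that first receives a string of advice bits. It then reads a sequence of instances, and decides whether to keep each one before reading the next. The advice may depend on the list and on the entire sequence. We want the selector to keep many instances with a single owner. The advice must be short, because our learner will try every advice string.

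We begin with one step that reduces the number of owners. Fix positive integers $\ell,B,m,r$, with $r$ even, and put
$$d=2^\ell,\qquad J=\lceil\log\log N\rceil+2,\qquad Z=m^{2J}.$$
Assume that
$$m\ge\max\{r,\ d\log N\}\qquad\text{and}\qquad BZ^4\le N.\tag{1}$$
In particular, $m\ge2d\ge4$ and $Z\ge m^6$. We are given $BZ^4$ instances with at most $r$ owners, and the step should keep either

- **(A)** $B$ instances with at most $r/2$ owners, or
- **(B)** $m$ instances with at most $r/d$ owners.

Let $P$ consist of the first $r/2$ owners of the sequence in list order, or of all of them if there are fewer. An instance that meets $P$ has its owner in $P$. The instances that miss $P$ have at most $r/2$ owners in all. If some $a\in P$ occurs in at least $B$ instances, keeping the first $B$ of these gives (A). So assume that every member of $P$ occurs fewer than $B$ times.

The main idea is to put weight on the members of $P$ and to discard instances of large weight. If a member of $P$ keeps appearing in instances of small weight, then either these instances yield (B), or they let us increase the weights of many members of $P$ at once. We first describe the process as though $P$ were known, and count the advice afterwards.

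For all computations in the process, *trim* each instance by deleting the attributes that have already occurred in $B$ earlier instances. Now no attribute occurs more than $B$ times, and the occurrences of members of $P$ are unchanged. Owners, and the output of the selector, always refer to the original instances.

The process maintains a probability distribution $w$ on the attributes, initially uniform. It runs in *phases*, during each of which $w$ is fixed. An instance is *light* if its attributes have total weight at most $Z^{-3}$. For each attribute $b$, let $X_b$ consist of the first $Z$ light instances of the current phase that contain $b$, or of all of them if there are fewer. The phase closes as soon as $|X_a|=Z$ for some $a\in P$.

When a phase closes, define for $0\le j\le J$
$$\Gamma_j(b)=\{a:\ a\text{ occurs in at least }m^{2(J-j)}\text{ instances of }X_b\}.$$
These sets grow with $j$. For each $j$, order all the attributes greedily as $b_{j,1},\dots,b_{j,N}$. That is, $b_{j,i}$ is an unused attribute $b$ that maximizes the weight of
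$$\Gamma_j(b)\setminus\bigcup_{i'<i}\Gamma_j(b_{j,i'}),$$
with ties broken in a fixed way. Let $\iota_j(a)$ be the least $i$ with $a\in\Gamma_j(b_{j,i})$, or $\infty$ if there is none.

**Lemma 6.** *For every attribute $b$, every $j$, and every integer $1\le i\le N$,*
$$w\big(\{a\in\Gamma_j(b):\iota_j(a)\ge i\}\big)\le\min\{Z^{-2},\,1/i\}.$$

**Proof:** The set $\Gamma_j(b)$ lies in the union of at most $Z$ light instances, which gives the first bound. The weights newly covered by successive greedy choices are non-increasing and sum to at most 1. So the $i$th choice newly covers weight at most $1/i$. The set in the statement is the part of $\Gamma_j(b)$ still uncovered just before that choice, and its weight can be no larger. $\square$

Let $i_j=\min_{a\in P}\iota_j(a)$. The attribute $a\in P$ that closed the phase belongs to $\Gamma_j(a)$ for every $j$, so $1\le i_j\le N$.

**Lemma 7.** *There is a $j<J$ with $i_{j+1}\ge\sqrt{i_j}$.*

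**Proof:** Otherwise $i_{J-1}\le N^{1/2^{J-1}}\le\sqrt2$. Then $i_{J-1}=1$, and $j=J-1$ has the required property after all. $\square$

Fix such a $j$, and write $i=i_j$ and $b=b_{j,i}$. The attribute $b$ need not belong to the list. The point is that it can be named with $O(\log i)$ bits, which may be far fewer than $\log N$.

By the definition of $i_j$, there is an $a\in P\cap\Gamma_j(b)$. Let $Y$ be the sequence of those instances in $X_b$ that contain $a$.

**Lemma 8.** *Some $m$ consecutive instances of $Y$ have all their owners in $P\cap\Gamma_{j+1}(b)$.*

**Proof:** Let $\theta=m^{2(J-j-1)}$. Since $a\in\Gamma_j(b)$, we have $|Y|\ge m^2\theta$, so $Y$ contains $m\theta$ disjoint blocks of $m$ consecutive instances. All owners of $Y$ lie in $P$. A member of $P$ outside $\Gamma_{j+1}(b)$ occurs in fewer than $\theta$ instances of $X_b$. Such members therefore own fewer than $r\theta\le m\theta$ instances of $Y$, and some block contains none of these. $\square$

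The process now applies one of two rules.

**Stopping:** If $|P\cap\Gamma_{j+1}(b)|\le r/d$, the block in Lemma 8 gives (B), and the process stops.

**Promotion:** Otherwise, let
$$F=\{a'\in\Gamma_{j+1}(b):\iota_{j+1}(a')\ge\sqrt i\,\},\qquad\beta=\max\{Z,\lfloor i^{1/4}\rfloor\}.$$
Multiply the weights in $F$ by $\beta$, normalize $w$, and start a new phase with the next instance.

**Lemma 9.** *The multipliers used in all the promotions satisfy $\sum\log\beta\le d\log N$. There are at most $m$ phases.*

**Proof:** Consider
$$\Psi=\sum_{a\in P}\log\frac1{w(a)}.$$
It is never negative, and initially it is at most $(r/2)\log N$.

In a promotion, every $a'\in P$ has $\iota_{j+1}(a')\ge i_{j+1}\ge\sqrt i$. Hence $F$ contains $P\cap\Gamma_{j+1}(b)$, which has more than $r/d$ members. By Lemma 6,
$$w(F)\le\min\{Z^{-2},i^{-1/2}\}\le\beta^{-2},$$
so normalizing divides the weights by at most $1+1/\beta$. Therefore $\Psi$ decreases by at least
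$$\frac rd\log\beta-\frac r2\log\Big(1+\frac1\beta\Big)\ \ge\ \frac rd\log\beta-\frac r\beta\ \ge\ \frac r{2d}\log\beta,$$
where we used $\beta\ge2d$. This proves the first claim.

Each multiplier has $\log\beta\ge\log Z\ge12$. By (1), there are at most $m/12$ promotions, and so at most $m/12+1\le m$ phases. $\square$

**Lemma 10.** *Under (1), there is a selector that achieves (A) or (B) on every sequence of $BZ^4$ instances with at most $r$ owners. It needs*
$$O\Big(d\log N\Big(1+\frac{\log B}{\log Z}\Big)\Big)$$
*advice bits and takes $N^{O(1)}$ time per instance.*

**Proof:** Suppose the process reaches the end of the sequence without stopping. Each attribute occurs in at most $B$ trimmed instances, so the weights of the instances in any one phase sum to at most $B$. At most $BZ^3$ of them are not light. By Lemma 9, the whole sequence has at least
$$BZ^4-mBZ^3\ge BZ^2$$
light instances. They contain $Z^2$ disjoint blocks of $B$ consecutive light instances.

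In each phase, a member of $P$ occurs in at most $Z$ light instances. Thus at most $m(r/2)Z<Z^2$ light instances meet $P$. Some block misses $P$ altogether, and it gives (A).

It remains to replace knowledge of $P$ by advice. For each promotion, the advice gives the time at which the phase closes, together with $j$ and $i$, in self-delimiting form. From these and the instances already read, the selector computes the greedy orders, $b$, $F$ and $\beta$. Since $j<Z\le\beta$ and $i<(\beta+1)^4$, the number of bits for this promotion is
$$O(\log B+\log\beta)=O\Big(\Big(1+\frac{\log B}{\log Z}\Big)\log\beta\Big).$$
Lemma 9 bounds the sum over all promotions as required.

A further $O(\log N)$ bits say what to keep. There are three possibilities:

- the first $B$ instances containing a named attribute;
- a block of $B$ light instances, named by its starting position;
- a block of $m$ instances among the light instances that follow the last promotion and contain both $a$ and $b$, named by $a$, $b$ and its starting position.

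Each of these can be recognized on-line. Before normalization the weights are integers of $O(N\log N)$ bits, so all computations take $N^{O(1)}$ time. $\square$

We now repeat this step. Selectors can be composed by passing the instances kept by one to the next, and their advice lengths add.

Let $t\ge1$ and $Q\ge\max\{d^t,d\log N\}$ be integers. Put $m_p=Q^{(1+8J\ell)^p}$ for $0\le p\le t$, and assume $m_t\le N$. Suppose we have $m_p$ instances with at most $d^p$ owners, where $p\ge1$. Taking $m=m_{p-1}$, we have $m_p=mZ^{4\ell}$. Apply Lemma 10 successively with
$$(B,r)=(mZ^{4(\ell-1)},\,d^p),\ \ (mZ^{4(\ell-2)},\,d^p/2),\ \ \dots,\ \ (m,\,2d^{p-1}),$$
ending early if outcome (B) occurs. Condition (1) holds each time, and each step uses $O(d\ell\log N)$ advice bits.

Whether (B) occurs once or (A) occurs $\ell$ times, we are left with $m_{p-1}$ instances having at most $d^{p-1}$ owners. Doing this for $p=t,\dots,1$ takes at most $t\ell$ steps, and we obtain the following theorem.

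**Theorem 11.** *Let $\ell,t\ge1$, $N\ge4$ and $Q$ be integers, and let $d=2^\ell$ and $J=\lceil\log\log N\rceil+2$. Suppose that*
$$Q\ge\max\{d^t,\ d\log N\}\qquad\text{and}\qquad M=Q^{(1+8J\ell)^t}\le N.$$
*There is a selector with $A=O(td\ell^2\log N)$ advice bits and $N^{O(1)}$ time per instance that has the following property. On every sequence of $M$ instances with at most $d^t$ owners, some advice string makes it keep $Q$ instances with the same owner.* $\square$

We pad all advice strings to length exactly $A$. On a malformed string the selector keeps nothing.

## 4 Learning Short Decision List Competency Structures

We first turn Theorem 11 into a learner, which we call ISOLATE. As in [BPS09], guesses about the future of the sequence become members of a pool.

ISOLATE is a vote among $k2^A$ specialists of equal initial weight, one for each pair of an advice string and an expert. To predict on $x$, a specialist runs the selector on the instances of the mistakes recorded so far, followed by $x$. It is awake if $x$ is kept, and it then follows its expert. A copy of ISOLATE *fails*, and is discarded, when it has recorded $M$ mistakes. It takes $k2^AN^{O(1)}$ time per trial.

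**Lemma 12.** *Assume the conditions of Theorem 11, and let $Q>2(A+\log k)$. Fix a list of at most $d^t$ attributes with an expert attached to each, and suppose every instance shown to a copy of ISOLATE has an owner in this list. If the copy fails, then in one of its recorded mistakes the expert attached to the owner was wrong.*

**Proof:** Suppose not. Apply Theorem 11 to the instances of the $M$ recorded mistakes. Some advice string keeps $Q$ of them with the same owner. Pair this string with that owner's expert. Because the selector works on-line, the resulting specialist was awake in exactly these $Q$ recorded mistakes, and it was wrong in none of them. Lemma 2 gives $Q\le2(A+\log k)$, a contradiction. $\square$

We now choose the parameters. Fix a constant $c\ge1$ and suppose that $s\le\log^cn$. Hidden constants may depend on $c$. We may take $n$ to be large, since Theorem 5b covers bounded $n$.

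Very large pools are easy. If $\log k>\log^{c+2}n$, then $h=\lfloor\log^cn\rfloor$ satisfies $\nu^h\le k$. Theorem 5a then gives $O(\eta+s\log k)$ mistakes in polynomial time. So assume that
$$\log k\le\log^{c+2}n.\tag{2}$$
Write $\lambda=\log\log n$, and set
$$\ell=\lceil4c\log\lambda\rceil,\qquad t=\lceil c\lambda/\ell\rceil,\qquad Q=\lceil\log^{c+3}n\rceil,$$
$$\epsilon=\lambda^{-4c-3},\qquad W=\lceil n^{2\epsilon}\rceil .$$
We shall use either $N=2n+1$ or $N=W^2$. In both cases,
$$d\le2\lambda^{4c},\qquad s\le d^t\le d\log^cn,\qquad1+8J\ell\le\lambda^2 .$$
Since $t\le1+\lambda/(4\log\lambda)$, we have $(1+8J\ell)^t\le\lambda^2\sqrt{\log n}$. Also $t\ell=O(\lambda)$ and $\log Q=O(\lambda)$. It follows that
$$\log M=O\big(\lambda^3\sqrt{\log n}\big)\qquad\text{and}\qquad A\le\lambda^{4c+2}\log N.\tag{3}$$
In particular, $5Ms\le n^\epsilon\le W\le N$. By (2) and (3), $Q$ exceeds each of $d^t$, $d\log N$ and $2(A+\log k)$. Thus Lemma 12 applies.

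First take $N=2n+1$, with the literals as attributes. Run ISOLATE, starting a new copy after each failure. By Lemma 12, every failure accounts for a different mistake on an exception. There are therefore fewer than $M(\eta+1)$ mistakes.

**Theorem 13.** *For every constant $c\ge1$, there is a learner with the following guarantee. If a pool of $k$ experts has incompetence $\eta$ under a covering of length $s\le\log^cn$, the learner makes at most*
$$2^{O(\sqrt{\log n}\,(\log\log n)^3)}(\eta+1)+O(s\log k)$$
*mistakes. It takes $k^{O(1)}n^{O((\log\log n)^{4c+2})}$ time per trial.* $\square$

This is not quite polynomial time, because $N$ is too large. To reduce $N$, we give each literal its own copy of ISOLATE and show that copy only $W$ literals in each trial. A copy gives names to literals in the order in which they appear in its recorded mistakes, as in the infinite attribute model [BHL95]. New literals in the current trial receive the next free names provisionally. A copy needs at most $MW\le W^2$ names before it fails, so we may take $N=W^2$.

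Every literal again has a level, initially 0. Given $x$, the learner lets $V$ consist of $W$ literals of $x$ with the smallest levels. If $\textit{true}\in V$, then *true* is the only *voter*. Otherwise, all members of $V$ are voters. Each voter's copy of ISOLATE is shown the set $V$ and the experts' predictions, and the learner follows the majority of these copies. After a mistake, it applies two rules.

**Charge:** Each voter whose copy was wrong is charged, and that copy records the mistake.

**Replacement:** If a literal's copy fails, the literal moves to the next level and receives a new copy.

The gain is that one mistake usually charges at least $W/2$ literals, while a literal needs only $M$ charges to change level.

**Lemma 14.** *For $1\le p\le s$, the level of $\alpha_p$ always remains below $p(\eta+1)$.*

**Proof:** We use induction on $p$. Consider a trial in which $\alpha_p$ is a voter and has level at least $(p-1)(\eta+1)$. Then $\alpha_p\in V\subseteq x$, so the owner of $x$ is some $\alpha_q$ with $q\le p$. If $q<p$, then by induction $\alpha_q$ has a strictly smaller level than $\alpha_p$, and so it too belongs to $V$. In either case, $V$ and $x$ have the same owner.

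Now suppose that a copy belonging to $\alpha_p$ fails at such a level. Apply Lemma 12 to its recorded mistakes, omitting from the list any literals that the copy never named. One of these mistakes was made on an exception. Different copies belonging to $\alpha_p$ record different mistakes of the learner, so there are at most $\eta$ such failures. The level of $\alpha_p$ is therefore at most $(p-1)(\eta+1)+\eta$. $\square$

A voter's level never exceeds that of $\textit{true}=\alpha_s$. By Lemma 14, each literal is charged at most $Ms(\eta+1)$ times. Every mistake charges either *true* or at least $W/2$ of the other $2n$ literals. Hence the number of mistakes is at most
$$Ms(\eta+1)\Big(1+\frac{4n}W\Big)\le5Ms\,n^{1-2\epsilon}(\eta+1)\le n^{1-\epsilon}(\eta+1).$$

The set $V$ can be found in $O(n)$ time, and at most $W$ copies are used in a trial. Since $\log N=O(\epsilon\log n)$, equation (3) gives $A=O(\log n/\log\log n)$. The copies therefore take $Wk2^AN^{O(1)}=kn^{o(1)}$ time in all. Together with the case of very large pools, this proves our main theorem.

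**Theorem 15.** *Let $c\ge1$ be a constant and let $\epsilon=(\log\log n)^{-4c-3}$. There is a learner, taking time polynomial in $n$ and $k$ per trial, with the following guarantee. If a pool of $k$ experts has incompetence $\eta$ under a covering of length $s\le\log^cn$, then on every sequence of trials the learner makes*
$$O\big(n^{1-\epsilon}(\eta+1)+s\log k\big)$$
*mistakes. It needs to know $c$, but neither $s$ nor $\eta$. When $\log k\le\log^{c+2}n$, its time per trial is $O(n)+kn^{o(1)}$.* $\square$

With the two constant experts and $\eta=0$, Theorem 15 learns ordinary decision lists of any polylogarithmic length with $O(n^{1-\epsilon})$ mistakes and $O(n)$ time per trial. If no bound on $s$ is known, we can run a vote between the learners of Theorems 5b and 15. By Lemma 2, it achieves whichever of their guarantees apply, up to a constant factor.

## 5 Open Problems

**Problem 16.** Can $\epsilon$ in Theorem 15 be made a positive constant? It would suffice to prove Theorem 11 with $O(\log N)$ advice bits for lists of polylogarithmic length, keeping $M=N^{o(1)}$. The main obstacle is the search over $J$ thresholds in Lemma 7, which forces $d$ to grow.

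**Problem 17.** Is there a comparable saving in polynomial time for long lists? In particular, can two constant experts with $\eta=0$ and an arbitrary list be handled with $o(n^2)$ mistakes?

**Problem 18.** Our learners predict without identifying the competency regions. What mistake bounds are possible for an efficient learner whose hypothesis must itself be a short covering?
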